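# RANK OF THE BALANCED LEAST SQUARES RELAXATION: A SHORT PROOF BY A RANK-ONE EXCHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers the semidefinite relaxation of balanced least squares (BLS), the maximum likelihood estimator of a Gaussian linear system with noisy inputs and $n$ outputs. Vía and Santamaría stated, without proof, that for continuously distributed data the solution almost surely has rank below $2n$, and has rank $n$ if the smallest eigenvalue of the whitened input covariance has multiplicity at least $n$. We derive both assertions from one elementary argument, which moves weight between two directions and needs no duality, gradients or rank reduction. We assume that the outputs have a density and that the input matrix has nullity below $n$, which covers every full-column-rank design. The nullity condition is needed if the assertions are to hold for every solution, but some solution satisfies them for arbitrary data.

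**Index Terms**— Balanced Least Squares (BLS), Errors in Variables, Semidefinite Relaxation, Rank Bounds, Exchange Argument.

## 1. INTRODUCTION

When noise enters a linear system through its inputs, the system response determines both the mean and the covariance of the outputs, and maximum likelihood (ML) estimation becomes non-convex. The case of one output is well understood [1–4]. For $n$ outputs, Vía and Santamaría [5] wrote the problem as a convex program with an additional constraint $\operatorname{rank}(\mathbf M)=n$, and proposed to drop that constraint.

Their main result [5, Lemma 5] bounds the rank of the relaxed solution and gives a condition on the inputs under which the relaxation is tight with probability one. Its proof was deferred to a journal paper. We have not located that paper or any other proof for $n>1$, so our points of comparison are the techniques reviewed in Subsection 2.2.

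This paper gives a complete proof from first principles. If the rank of $\mathbf M$ is too large, its range contains an expensive direction that the logarithmic term of the cost does not see, and moving weight from there to a cheaper direction lowers the cost. The same argument yields the rank bound for arbitrary data in [5, Lemma 4]. The statements of [5] on consistency and on the dual variables are neither used nor reproved.

We follow the notation of [5]. Bold letters denote vectors and matrices, $|\mathbf A|$ is the determinant, $\mathbf A^+$ is the pseudoinverse, and $\succeq$ is the positive semidefinite order. The $i$-th coordinate vector of $\mathbb R^n$ is $\mathbf e_i$. A symmetric matrix $\mathbf M$ of order $n+m$ is split into blocks $\mathbf M_{i,j}$, with $\mathbf M_{1,1}$ of order $n$, and $(\mathbf a;\mathbf v)$ is the column vector stacking $\mathbf a\in\mathbb R^n$ over $\mathbf v\in\mathbb R^m$.

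## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

We observe $N\ge m$ independent outputs

$$\mathbf y_k=\mathbf H^T(\mathbf x_k+\mathbf u_k)+\mathbf n_k, \tag{1}$$

where $\mathbf H\in\mathbb R^{m\times n}$ is unknown, the inputs $\mathbf x_k$ are known, and $\mathbf u_k,\mathbf n_k$ are independent zero-mean Gaussian noises with known covariances $\mathbf C_u,\mathbf C_n\succ\mathbf 0$. Let $\mathbf X\in\mathbb R^{N\times m}$ and $\mathbf Y\in\mathbb R^{N\times n}$ have rows $\mathbf x_k^T$ and $\mathbf y_k^T$. Set $\mathbf C=\operatorname{diag}(\mathbf C_n,\mathbf C_u)$ and

$$\mathbf R=\begin{bmatrix}\mathbf R_y&-\mathbf R_{x,y}^T\\-\mathbf R_{x,y}&\mathbf R_x\end{bmatrix}=c\,[\mathbf Y\ \ {-\mathbf X}]^T[\mathbf Y\ \ {-\mathbf X}].$$

The likelihood corresponds to $c=1/N$. The rank results hold for any $c>0$, including the unnormalized sums written in [5].

### 2.1. The BLS Relaxation

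With $\tilde{\mathbf H}=[\mathbf I\ \ \mathbf H^T]^T$, an ML estimate minimizes

$$\operatorname{trace}\big[(\tilde{\mathbf H}^T\mathbf R\tilde{\mathbf H})(\tilde{\mathbf H}^T\mathbf C\tilde{\mathbf H})^{-1}\big]+\log|\tilde{\mathbf H}^T\mathbf C\tilde{\mathbf H}|. \tag{2}$$

The relaxation introduced in [5] is

$$\begin{aligned}\underset{\mathbf M}{\text{minimize}}\quad&\operatorname{trace}(\mathbf R\mathbf M)-\log|\mathbf M_{1,1}|\\ \text{subject to}\quad&\mathbf 0\preceq\mathbf C^{1/2}\mathbf M\mathbf C^{1/2}\preceq\mathbf I,\qquad\operatorname{trace}(\mathbf C\mathbf M)=n,\end{aligned} \tag{3}$$

where the cost is $+\infty$ if $\mathbf M_{1,1}$ is singular.

Each $\mathbf H$ gives a feasible matrix $\mathbf M=\tilde{\mathbf H}(\tilde{\mathbf H}^T\mathbf C\tilde{\mathbf H})^{-1}\tilde{\mathbf H}^T$ of rank $n$, whose cost is (2). Conversely, a feasible $\mathbf M$ of rank $n$ and finite cost equals $\tilde{\mathbf H}\mathbf M_{1,1}\tilde{\mathbf H}^T$ with $\mathbf H=\mathbf M_{2,1}\mathbf M_{1,1}^{-1}$. In that case $\mathbf C^{1/2}\mathbf M\mathbf C^{1/2}$ is a projector, which forces $\mathbf M_{1,1}=(\tilde{\mathbf H}^T\mathbf C\tilde{\mathbf H})^{-1}$. A rank-$n$ solution of (3) therefore gives an ML estimate, and we then call the relaxation *tight*.

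Let $\mu$ be the multiplicity of the smallest generalized eigenvalue of $(\mathbf R_x,\mathbf C_u)$. The statement of [5, Lemma 5] is that, for continuously distributed data, the solution of (3) satisfies with probability one

$$\operatorname{rank}(\mathbf M)<2n,\qquad\text{and}\qquad \operatorname{rank}(\mathbf M)=n\ \text{ if }\ \mu\ge n. \tag{4}$$

### 2.2. Existing Approaches

For $n=1$, Wiesel, Eldar, Beck and Yeredor reduced the ML problem to a one-dimensional search [1, 2], and almost sure tightness was shown in [3]. More recently, Guo et al. [4] treated scalar outputs with input matrices of any rank, through a convex reformulation and a case analysis of its Karush–Kuhn–Tucker conditions.

For general $n$, the method announced in [5] for obtaining a low-rank solution is purification in the style of [6, 7], which modifies a solution repeatedly until its rank is small. This produces one solution of low rank, without constraining the others. A second route is that of Fisher and Garber [8, Theorems 1 and 6], who bound the rank of a minimizer of a smooth convex function over the same feasible set (with $\mathbf C=\mathbf I$). Their bounds require an eigenvalue gap in the gradient at the minimizer, and that gap would still have to be established for (3).

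**Remark 1 (Classical Ingredients)** Moving weight between two directions is the familiar argument for linear costs over this feasible set, the setting of Ky Fan's principle [9, 10]. Our dimension counts are of the kind used in the Courant–Fischer theorem [11]. For $n=1$, condition (6) below is of the type that excludes the hard case of the trust-region problem [12] and non-generic total least squares problems [13]. What we add is a choice of directions for which the logarithmic term can be ignored. No result of these works is needed in the proof.

## 3. RANK BOUNDS BY EXCHANGE

### 3.1. Reduction to White Noises

Replace $\mathbf X$, $\mathbf Y$ and $\mathbf M$ by $\sqrt c\,\mathbf X\mathbf C_u^{-1/2}$, $\sqrt c\,\mathbf Y\mathbf C_n^{-1/2}$ and $\mathbf C^{1/2}\mathbf M\mathbf C^{1/2}$. This preserves ranks and the existence of a density, and shifts the cost by a constant. We may thus take $c=1$ and $\mathbf C=\mathbf I$, so that (3) reads

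$$\begin{aligned}\underset{\mathbf M}{\text{minimize}}\quad&f(\mathbf M)=\operatorname{trace}(\mathbf R\mathbf M)-\log|\mathbf M_{1,1}|\\ \text{subject to}\quad&\mathbf 0\preceq\mathbf M\preceq\mathbf I,\qquad\operatorname{trace}(\mathbf M)=n.\end{aligned} \tag{5}$$

Solutions exist, because the feasible set is compact and $f$ is lower semicontinuous and finite at $\operatorname{diag}(\mathbf I,\mathbf 0)$.

The generalized eigenvalues are now the ordinary eigenvalues $d_1\le\dots\le d_m$ of $\mathbf R_x$. Fix corresponding orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_m$, and let $\kappa_j\le j-1$ be the number of indices $i$ with $d_i<d_j$. Put $\kappa=\kappa_n$ if $m\ge n$, and $\kappa=m$ otherwise. Then $\kappa<n$, and $\kappa=0$ exactly when $\mu\ge n$.

### 3.2. Main Results

In the next two lemmas, $1\le j\le\min(m,n)$ is an index for which

$$\text{the vectors }\ \mathbf R_{x,y}^T\mathbf v_i,\quad \kappa_j<i\le j,\ \text{ are linearly independent.} \tag{6}$$

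Only $j=n$ is needed for (4).

**Lemma 1 (Cheap Directions)** Under (6), there is a $j$-dimensional subspace of $\mathbb R^{n+m}$ whose unit vectors satisfy $\mathbf w^T\mathbf R\mathbf w<d_j$.

*Proof.* Choose $\epsilon>0$ so small that $\mathbf B=2\mathbf I-\epsilon(\mathbf R_y-d_j\mathbf I)\succ\mathbf 0$. For $\mathbf v\in\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j)$, put $\mathbf b=\mathbf R_{x,y}^T\mathbf v$ and $\mathbf w=(\epsilon\mathbf b;\mathbf v)$. These vectors $\mathbf w$ form a $j$-dimensional subspace, and

$$\mathbf w^T(\mathbf R-d_j\mathbf I)\mathbf w=-\mathbf v^T(d_j\mathbf I-\mathbf R_x)\mathbf v-\epsilon\,\mathbf b^T\mathbf B\mathbf b .$$

Both terms on the right are nonpositive. If the first vanishes, $\mathbf v$ is a combination of the $\mathbf v_i$ with $\kappa_j<i\le j$. If the second vanishes too, then $\mathbf b=\mathbf 0$, and (6) gives $\mathbf v=\mathbf 0$. ∎

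**Lemma 2 (Exchange)** Under (6), every solution $\mathbf M$ of (5) with fewer than $j$ unit eigenvalues has $\operatorname{rank}(\mathbf M)\le n+\kappa_j$.

*Proof.* The range of $\mathbf I-\mathbf M$ has codimension less than $j$. By Lemma 1, it contains a unit vector $\mathbf w$ with $\mathbf w^T\mathbf R\mathbf w<d_j$.

Suppose that $\operatorname{rank}(\mathbf M)>n+\kappa_j$. Then the range of $\mathbf M$ contains a unit vector $\mathbf z=(\mathbf 0;\mathbf v)$ with $\mathbf v\perp\mathbf v_1,\dots,\mathbf v_{\kappa_j}$, since these are only $n+\kappa_j$ linear conditions. It satisfies $\mathbf z^T\mathbf R\mathbf z=\mathbf v^T\mathbf R_x\mathbf v\ge d_j$.

Take $t>0$ below all positive eigenvalues of $\mathbf M$ and $\mathbf I-\mathbf M$. Then $t\,\mathbf z\mathbf z^T\preceq\mathbf M$ and $t\,\mathbf w\mathbf w^T\preceq\mathbf I-\mathbf M$, so

$$\mathbf M'=\mathbf M+t\,(\mathbf w\mathbf w^T-\mathbf z\mathbf z^T)$$

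is feasible. The first $n$ entries of $\mathbf z$ vanish, so $\mathbf M'_{1,1}\succeq\mathbf M_{1,1}$. Hence

$$f(\mathbf M')-f(\mathbf M)\le t\,(\mathbf w^T\mathbf R\mathbf w-\mathbf z^T\mathbf R\mathbf z)<0,$$

which contradicts optimality. ∎

**Theorem 1 (Almost Sure Rank Bound)** Fix $\mathbf X$ with $\dim\ker\mathbf X<n$, for instance of full column rank, and let $\mathbf Y$ have any density on $\mathbb R^{N\times n}$. With probability one, every solution of (3) satisfies

$$n\le\operatorname{rank}(\mathbf M)\le n+\kappa. \tag{7}$$

In particular, both assertions in (4) hold.

*Proof.* We work with (5). The eigenvalues of $\mathbf M$ lie in $[0,1]$ and sum to $n$. So the rank is at least $n$, and it equals $n$ if there are $n$ unit eigenvalues. If $m<n$, the upper bound is just the order of $\mathbf M$. If $m\ge n$, it follows from Lemma 2 once (6) holds for $j=n$.

Now $d_n>0$, because $\dim\ker\mathbf X<n$. The Gram determinant of the vectors $\mathbf R_{x,y}^T\mathbf v_i=\mathbf Y^T\mathbf X\mathbf v_i$, $\kappa<i\le n$, is a polynomial in $\mathbf Y$. It is nonzero at $\mathbf Y=\mathbf X[\mathbf v_1\cdots\mathbf v_n]$, where these vectors equal $d_n\mathbf e_i$. Its zero set therefore has Lebesgue measure zero, and (6) holds almost surely. ∎

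**Remark 2 (The Hypotheses)** No rank condition on $\mathbf X$ is written in [5]. If the data $(\mathbf X,\mathbf Y)$ have a joint density, then $\mathbf X$ has full column rank almost surely, and Theorem 1 applies after conditioning on $\mathbf X$. For deterministic inputs, Example 1 shows that whenever $\dim\ker\mathbf X\ge n$, solutions violating (4) occur with positive probability under (1). The theorem thus covers every input matrix for which (4) can hold almost surely for all solutions.

The same lemmas handle arbitrary data, with the help of the following observation.

**Remark 3 (Limits of Solutions)** Let $\mathbf M^{(l)}$ solve (5) for a symmetric matrix $\mathbf R^{(l)}$, with cost $f_l$. If $\mathbf R^{(l)}\to\mathbf R$ and $\mathbf M^{(l)}\to\mathbf M$, then $\mathbf M$ solves (5) for $\mathbf R$. Indeed, for every feasible $\mathbf M'$,

$$f(\mathbf M)\le\liminf_l f_l(\mathbf M^{(l)})\le\lim_l f_l(\mathbf M')=f(\mathbf M').$$

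**Corollary 1 (Arbitrary Data)** For all $\mathbf X$ and $\mathbf Y$, problem (5) has a solution whose rank $n+r$ and number $u$ of unit eigenvalues satisfy $0\le r\le\min(u,\kappa)$. This solution satisfies (4), and the inequality $r\le u$ is the statement of [5, Lemma 4].

*Proof.* Let $p=\min(m,n)$, and suppose first that $\mathbf R_{x,y}^T[\mathbf v_1\cdots\mathbf v_p]$ has full column rank. Then (6) holds for all $j\le p$, and every solution has $0\le r\le\kappa$ as in Theorem 1. If $u<p$, Lemma 2 with $j=u+1$ gives $r\le\kappa_{u+1}\le u$. If $u\ge p$, then either $u=n$ and $r=0$, or $u\ge m\ge r$.

In general, approximate $\mathbf R_{x,y}$ by matrices with this full-rank property, keeping $\mathbf R_x$ and $\mathbf R_y$ fixed. The argument above still applies, because Lemmas 1 and 2 do not require $\mathbf R\succeq\mathbf 0$. By compactness and Remark 3, a subsequence of the corresponding solutions converges to a solution for $\mathbf R$. The ranks of $\mathbf M$ and $\mathbf I-\mathbf M$ cannot increase in the limit, so $r$ cannot increase and $u$ cannot decrease. ∎

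**Remark 4 (Uniqueness)** Under the hypotheses of Theorem 1 with $\mu\ge n$, the solutions of (5) are almost surely all projectors of rank $n$. They form a convex set on a sphere of the Frobenius norm, so there is only one. By Subsection 2.1, the ML estimate then exists and is unique.

## 4. ANALYTICAL EXAMPLES

This section shows that Theorem 1 is sharp, and is not needed for its proof. We work with (5) under model (1), where every nonempty open set of matrices $\mathbf Y$ has positive probability. For $\mathbf S\succ\mathbf 0$, we use that $\operatorname{trace}(\mathbf S\mathbf M_{1,1})-\log|\mathbf M_{1,1}|$ is minimized at $\mathbf M_{1,1}=\mathbf S^{-1}$. This follows by applying $s-\log s\ge1$ to the eigenvalues of $\mathbf S^{1/2}\mathbf M_{1,1}\mathbf S^{1/2}$.

**Example 1 (Large Nullity)** If $\nu=\dim\ker\mathbf X\ge n$, then with positive probability some solution has rank $n+\nu\ge2n$.

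To see this, put $\mathbf P=\mathbf X\mathbf X^+$, $\mathbf S=\mathbf Y^T(\mathbf I-\mathbf P)\mathbf Y$ and $\mathbf L=[\mathbf I\ \ (\mathbf X^+\mathbf Y)^T]^T$. Consider the open set of matrices $\mathbf Y$ for which $\mathbf S\succ\mathbf 0$ and $\tau=\operatorname{trace}(\mathbf L\mathbf S^{-1}\mathbf L^T)<1$. It is nonempty, since $N-\operatorname{rank}(\mathbf X)\ge n$ allows $\mathbf X^T\mathbf Y=\mathbf 0$ and $\mathbf Y^T\mathbf Y=2n\mathbf I$. On this set, define

$$\mathbf M=\mathbf L\mathbf S^{-1}\mathbf L^T+\frac{n-\tau}{\nu}\operatorname{diag}(\mathbf 0,\mathbf I-\mathbf X^+\mathbf X).$$

The two summands have orthogonal ranges and eigenvalues in $[0,1]$, and their traces add up to $n$. So $\mathbf M$ is feasible and has rank $n+\nu$. With $\mathbf Q=[\mathbf P\mathbf Y\ \ {-\mathbf X}]$, the cost function splits as

$$f(\mathbf M)=\big[\operatorname{trace}(\mathbf S\mathbf M_{1,1})-\log|\mathbf M_{1,1}|\big]+\operatorname{trace}(\mathbf Q\mathbf M\mathbf Q^T).$$

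Our matrix minimizes both terms, because $\mathbf M_{1,1}=\mathbf S^{-1}$ and $\mathbf Q\mathbf M=\mathbf 0$.

**Example 2 (Attaining the Bound)** If $N\ge m+n$, then with positive probability every solution has rank at least $n+\kappa$.

Let $q=\min(m,n-1)$ and $\sigma=n/(n-q)$. Let $\delta=d_n$ if $m\ge n$, and $\delta=d_m+1$ otherwise. Choose $\mathbf Y_0$ with $\mathbf X^T\mathbf Y_0=\mathbf 0$ and $\mathbf Y_0^T\mathbf Y_0=(\delta+\sigma)\mathbf I$. For these data and any feasible $\mathbf M$,

$$f(\mathbf M)=n\delta+\big[\sigma\operatorname{trace}(\mathbf M_{1,1})-\log|\mathbf M_{1,1}|\big]+\sum_{i=1}^m(d_i-\delta)\,\mathbf v_i^T\mathbf M_{2,2}\mathbf v_i .$$

The feasible matrix $\operatorname{diag}(\sigma^{-1}\mathbf I,\sum_{i\le q}\mathbf v_i\mathbf v_i^T)$ minimizes the bracket and each summand, so every solution does too. Thus, for $i\le\kappa$, every solution has $\mathbf v_i^T\mathbf M_{2,2}\mathbf v_i=1$, and $\mathbf M\preceq\mathbf I$ makes $(\mathbf 0;\mathbf v_i)$ an eigenvector with eigenvalue one. Since $\mathbf M_{1,1}$ is invertible, these $\kappa$ vectors and the first $n$ columns of $\mathbf M$ are independent. Hence $\operatorname{rank}(\mathbf M)\ge n+\kappa$.

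The same bound holds for all $\mathbf Y$ near $\mathbf Y_0$. Otherwise, compactness and Remark 3 would give a solution of smaller rank at $\mathbf Y_0$.

**Remark 5 (Necessity of $\mu\ge n$)** Under (1), with $N\ge m+n$ and $\dim\ker\mathbf X<n$, Theorem 1 and Example 2 show that the relaxation is almost surely tight if and only if $\mu\ge n$. This is consistent with the occasional high-rank solutions reported in the simulations of [5].

## 5. CONCLUSIONS

For outputs with a density and input matrices of nullity below $n$, two dimension counts and one exchange show that, almost surely, every solution of the BLS relaxation has rank between $n$ and $n+\kappa$. This single inequality contains both the rank bound and the tightness condition of Vía and Santamaría. Under the Gaussian model with $N\ge m+n$, its upper end is attained with positive probability. The exchange uses only one property of the log-determinant, namely that it is monotone.
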